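# Centering causal forests: a sharp trade-off between predicting the baseline and estimating the treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal forests such as HTERF subtract an estimate of the control response from the outcome before growing their trees. We study how the accuracy of this centering limits the accuracy of the forest in observational data. The control response and the covariate densities of both arms are $\beta$-Hölder on $[0,1]^d$, with $\beta\le1$. The treatment effect is Lipschitz, depends on $s\le d/2-1$ unknown covariates and satisfies a marginal signal condition. The centering is fitted on a separate half of the sample.

Suppose that its worst-case prediction error is at most $\varepsilon$, where $\varepsilon$ lies between the minimax prediction rate and $\sqrt n$. Whatever the learner, every honest difference-in-means forest whose leaves are not too small then has worst-case error at least of order $(n\varepsilon^2)^{-2\beta/d}+n^{-1/(s+2)}$. For $\varepsilon$ up to an explicit level, we construct a centering from the controls alone with which greedy HTERF attains this bound, up to logarithms. When $d>2\beta(s+2)$ that level diverges, and the resulting rate is polynomially faster than any bounded centering allows. For $\beta\le1/2$ it is minimax optimal among all estimators, up to logarithms. A similar lower bound holds for double machine learning with separately trained learners.

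*Keywords:* causal forest, centering, heterogeneous treatment effect, minimax rate, undersmoothing

## 1. Introduction

The response to a treatment often depends on a few characteristics of an individual, while the untreated outcome and the decision to treat depend on many. An interpretable causal tree should split on the first group only. Its leaves then leave the other confounders unadjusted, and these must be handled by a preliminary step called centering.

In the HTERF algorithm of Jocteur et al. (2024), a cross-validated regression forest is fitted to the controls and subtracted from all outcomes. No propensity score is estimated. The theory in that paper concerns uncentered outcomes, and the authors close by asking how the centering estimator should be chosen.

The natural answer is to take the best available predictor of the control response. We prove that this answer is wrong under confounding, and we quantify the loss. We work with a $\beta$-Hölder baseline and $\beta$-Hölder arm densities, $\beta\le1$, and with a Lipschitz effect that depends on $s\le d/2-1$ covariates and is visible to marginal splits (Assumption 4.1). The centering is fitted on a separate half of the data.

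1. **A lower bound for every learner.** A centering with worst-case prediction error at most $\varepsilon\in[n^{-\beta/(2\beta+d)},\sqrt n]$ leaves an error of order at least $(n\varepsilon^2)^{-2\beta/d}$ in the forest. This holds for every splitting rule whose leaves contain at least a multiple of $n^{2\beta/(2\beta+d)}$ points. The bound increases as the predictor improves.
2. **A matching construction.** Greedy HTERF attains this bound, up to logarithms and the oracle term $n^{-1/(s+2)}$, for all $\varepsilon$ up to an explicit level $\varepsilon_*$. It needs neither the propensity score, nor the covariate density, nor the identity of the effect modifiers. With high probability, each path has only a bounded number of non-informative cuts.
3. **Inconsistent centerings are needed.** If $d>2\beta(s+2)$, the level $\varepsilon_*$ grows polynomially. The rate it gives cannot be reached with a bounded centering. Up to logarithms, this rate is optimal for a single tree over all centerings, and optimal over all estimators if $\beta\le1/2$.

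For example, take $\beta=1$, $d=10$ and $s=1$. Up to logarithms, the best rate is $n^{-1/6}$ with an optimal predictor and $n^{-1/5}$ with a bounded centering. A centering whose prediction error grows like $n^{1/8}$ gives $n^{-1/4}$.

Section 2 recalls the framework and the methods based on centering. Section 3 defines the estimators, and Section 4 states the rates. Section 5 treats double machine learning, and Section 6 concludes. Proofs are in the appendices.

## 2. Inference for treatment effect

### 2.1. The causal framework

We observe $n$ independent copies of $(X,W,Y)$, with $X\in[0,1]^d$, $W\in\{0,1\}$ and $Y=Y(W)$. We assume unconfoundedness, $\{Y(0),Y(1)\}\perp\!\!\!\perp W\mid X$, and write

$$\mu_0(x)=\mathbb E[Y(0)\mid X=x],\qquad \tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

The density of $X$ given $W=w$ is $p_w$. Norms and inner products of functions refer to Lebesgue measure, and distances on $[0,1]^d$ to the supremum norm. A box $A$ has volume $|A|$ and side lengths $h_j(A)$.

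The letters $c,C$ denote positive constants that depend only on fixed parameters. We write $u\lesssim v$ when $u\le(\log n)^Cv$ for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every fixed power of $1/n$, uniformly over the model.

### 2.2. Methods based on centering

Subtracting a control regression is the first step of the X-learner of Künzel et al. (2019) and of HTERF. The generalized random forests (GRF) of Athey et al. (2019) residualize both $Y$ and $W$, as does double machine learning (Chernozhukov et al., 2018). Dandl et al. (2024) compare such choices by simulation, and Bénard and Josse (2023) analyse forests grown on exactly centered data. Ihlo and Behr (2026) instead change the splitting criterion to account for confounders.

### 2.3. Limitations of tuning for prediction

The confounding left after subtracting $\hat\mu$ is essentially a local version of $\langle\mu_0-\hat\mu,\,p_1-p_0\rangle$. Suppose that $\mu_0$ and $p_1-p_0$ share small bumps of width $h$, each too faint to be detected. A good predictor ignores them. Their contributions to the inner product all have the same sign, however, so they add up.

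To remove them, $\hat\mu$ must reproduce the bumps on average. We show that this forces it to fluctuate by about $(nh^d)^{-1/2}$. The forest can afford such fluctuations, because it averages them over a leaf.

## 3. Estimation of causal effect with a centered forest

### 3.1. Algorithm

The sample is divided into two halves. A *centering* is any square-integrable function $\hat\mu$ computed from the first half, possibly with independent randomization.

Each of the $B$ trees draws two disjoint subsamples $\mathcal I_1,\mathcal I_2$ from the second half, whose sizes are fixed fractions of $n$. For a subsample $\mathcal I$, let $\hat T_{\mathcal I}(A)$ be the mean of $Y_i-\hat\mu(X_i)$ over its treated units in $A$, minus the same mean over its controls in $A$. An empty mean is zero.

A tree partitions $[0,1]^d$ into boxes without using the observations in $\mathcal I_2$, and predicts $\hat T_{\mathcal I_2}(A)$ on the leaf $A$. The average $\hat\tau$ of the trees is a *centered honest forest*.

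HTERF is the case in which a node $A$ is cut into $A_L$ and $A_R$ so as to maximize

$$\Delta(A,j,z)=\frac{N(A_L)N(A_R)}{N(A)^2}\big(\hat T_{\mathcal I_1}(A_L)-\hat T_{\mathcal I_1}(A_R)\big)^2.\tag{3.1}$$

Here the cut is at $x_j=z$, and $N(\cdot)$ counts points of $\mathcal I_1$. We take all $d$ variables as candidates. A cut is admissible if each child contains at least $k$ treated units and $k$ controls of $\mathcal I_1$. The tree grows until no admissible cut remains.

### 3.2. Theoretical criterion

With exact centering, the contrast on a box estimates $T(A)=\mathbb E[\tau(X)\mid X\in A,W=1]$. We therefore put

$$\Delta^\star(A,j,z)=t(1-t)\big(T(A_L)-T(A_R)\big)^2,\qquad t=|A_L|/|A|.\tag{3.2}$$

### 3.3. A family of centerings

The construction uses controls only. It expands the inverse of the unknown density $p_0$, as in the higher-order influence functions of Robins et al. (2008, 2017). It uses anisotropic dyadic blocks, as in Smolyak (1963), because the leaves will be thin in directions that are not yet known.

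**Haar blocks.** In one dimension, let $H_0$ average over $[0,1]$. For $l\ge1$, let $H_l$ be the averaging operator on dyadic intervals of length $2^{-l}$, minus the one for length $2^{-(l-1)}$. For $\ell\in\mathbb N^d$, let $H_\ell$ be the tensor product. These orthogonal projections sum to the identity, and they also act on finite measures.

Write $|\ell|=\sum_j\ell_j$, and let $\operatorname{med}\ell$ be the $(\lfloor d/2\rfloor+1)$-th largest entry of $\ell$. Then

$$|\ell|\le\tfrac d2\big(\|\ell\|_\infty+\operatorname{med}\ell\big).\tag{3.3}$$

**Pilots.** Put $n_0=n/100$. From the controls of the first half, form seven disjoint folds with independent Poisson$(n_0)$ sizes. If there are too few controls, set the centering to zero. Let $J$ be the largest integer with $n_02^{-dJ}\ge(\log n)^2$. On each dyadic cube $Q$ of side $2^{-J}$:

- $\hat g$ is the mean of $Y$ in $Q$ over the first fold;
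- $\hat\omega_i=n_0|Q|/(1+N_Q^{(i)})$ for $i=0,1,2$, where the $N_Q^{(i)}$ are the counts in $Q$ of the next three folds.

The remaining folds $\mathcal F_0,\mathcal F_1,\mathcal F_2$ define the signed measures

$$\nu_0=\frac1{n_0}\sum_{(X,Y)\in\mathcal F_0}\hat\omega_0(X)\big(Y-\hat g(X)\big)\delta_X,\qquad \nu_i=dx-\frac1{n_0}\sum_{X\in\mathcal F_i}\hat\omega_i(X)\,\delta_X\quad(i=1,2).$$

**Terms.** A *pilot term* is $F=H_\ell\hat g$, with weight $\operatorname{wt}(F)=\|\ell\|_\infty+\operatorname{med}\ell$. A *product term* is

$$F=H_\ell\Big(\prod_{i=0}^rH_{\ell^i}\nu_i\Big),\qquad \operatorname{wt}(F)=\sum_{i=0}^rL_i+\operatorname{med}\ell,$$

where $r\in\{0,1,2\}$, $\ell,\ell^i\in\mathbb N^d$, $L_i=\max(\|\ell^i\|_\infty,J)$ and $\|\ell\|_\infty\le\max_iL_i$. For an integer $N\le2J$, the centering is

$$\hat\mu_N=\sum_{\operatorname{wt}(F)\le2N}F.\tag{3.4}$$

## 4. Rates of convergence

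### 4.1. Existing results

Wager and Athey (2018) obtain rates by giving every covariate a positive probability of being split, so their exponents depend on $d$ and not on $s$. Jocteur et al. (2024) study consistency and cuts of bounded depth, without rates. Cattaneo et al. (2025) show that greedy causal trees with unrestricted leaves can converge very slowly in uniform norm.

Outside the forest literature, Kennedy (2023) reaches the oracle rate by undersmoothing both nuisance estimators. When $\tau$ is Lipschitz in all $d$ covariates and both nuisances are $\beta$-smooth, Kennedy et al. (2024) identify the minimax rate as the slower of $n^{-1/(d+2)}$ and $n^{-4\beta/(d+2\beta(d+2))}$. Their estimator is a higher-order R-learner, which uses the propensity score and an accurate estimate of the covariate distribution.

For scalar functionals, the benefit of undersmoothing is known for particular learners (Newey and Robins, 2018; McGrath and Mukherjee, 2022; McClean et al., 2024). The last two papers also use inconsistent nuisance estimates when the covariate density is known. McGrath and Mukherjee prove that prediction-optimal tuning can be suboptimal for wavelet estimators.

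Our lower bounds concern all learners. In this respect they are related to the limits on plug-in estimation of Bickel and Ritov (2003), and to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). They differ from the structure-agnostic bounds of Balakrishnan et al. (2023), since here the smoothness class is known and the learner may exploit it.

### 4.2. New results

Fix $s\ge1$, $d\ge2s+2$, $\beta\in(0,1]$, $M\ge2$ and $\kappa>0$. Let $\mathcal P$ be the set of laws that satisfy the following conditions.

**Assumption 4.1.**

1. Treatment is unconfounded, $|Y|\le1$ and $1/4\le\mathbb P(W=1)\le3/4$.
2. The densities $p_0,p_1$ take values in $[1/M,M]$. The functions $p_0,p_1,\mu_0$ are $\beta$-Hölder with constant $M$.
3. The function $\tau$ is $M$-Lipschitz and depends only on the coordinates in an unknown set $S$ of size $s$.
4. With $h_S(A)=\max_{j\in S}h_j(A)$, every box satisfies $\max_{j,z}\Delta^\star(A,j,z)\ge\kappa^2h_S(A)^2$.

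**Remark 4.1.** Item 4 is a quantitative form of the ♠ condition of Elie-Dit-Cosaque and Maume-Deschamps (2022), and a strengthening of the sufficient impurity decrease of Chi et al. (2022). It excludes effects that are flat on a region.

Suppose that $\tau$ is $C^1$ and that $\partial_j\tau$ never vanishes for $j\in S$. Then item 4 holds for some $\kappa$ if the ♠ condition holds under the treated law. This means that every box, possibly degenerate, on which $\tau$ is not constant has a cut with $\Delta^\star>0$. It is automatic when the treated covariates are independent. The proof follows Lemma B.4.

Define

$$\operatorname{Pred}(\hat\mu)=\sup_{P\in\mathcal P}\big(\mathbb E\|\hat\mu-\mu_0\|_2^2\big)^{1/2},\qquad \rho_n(\varepsilon)=(n\varepsilon^2)^{-2\beta/d}+n^{-1/(s+2)}.$$

Let $\varepsilon_0=n^{-\beta/(2\beta+d)}$ be the minimax prediction rate. The lower bounds assume $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $d$, so that $\mathcal P$ is not too small.

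**Theorem 4.1.** *Let $\kappa\le\kappa_0$. There are $c,C_0>0$ such that the following holds for large $n$ and all $\varepsilon\in[\varepsilon_0,\sqrt n]$. Let $\operatorname{Pred}(\hat\mu)\le\varepsilon$. Let $\hat\tau$ be a centered honest forest in which, for each tree, all leaves have volume at least $C_0n^{-d/(2\beta+d)}$ with probability at least $1-n^{-4}$. Then*

$$\sup_{P\in\mathcal P}\mathbb E\|\hat\tau-\tau\|_1\ge c\,\rho_n(\varepsilon).$$

The centering may use both arms of the first half, and the bound already holds for uniform $X$. Leaves with at least $\sqrt n$ points, as in Jocteur et al. (2024), satisfy the volume condition.

Put $d_*=2\beta(s+2)$, and define $\varepsilon_*$ by $\varepsilon_*^2=\max\{1,\,n^{(d-d_*)/(d+d_*)}\}$.

**Theorem 4.2.** *Let $\varepsilon\in[\varepsilon_0,\varepsilon_*]$ and $N=\lceil d^{-1}\log_2(n\varepsilon^2)\rceil$. Let $\delta=(\log n)^{C_1}\rho_n(\varepsilon)$, with $C_1$ a large enough constant. Run HTERF with the centering $\hat\mu_N$, with $k=\lceil n\delta^s\rceil$ and with any $B\ge1$. Then*

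$$\operatorname{Pred}(\hat\mu_N)\lesssim\varepsilon,\qquad \sup_{P\in\mathcal P}\big(\mathbb E\|\hat\tau-\tau\|_\infty^2\big)^{1/2}\le C\delta.$$

Thus $\rho_n(\varepsilon)$ is the exact trade-off on $[\varepsilon_0,\varepsilon_*]$, up to logarithms. If $d\le d_*$, the choice $\varepsilon=1$ gives the oracle rate. If $d>d_*$, the two theorems give three distinct rates.

| Allowed prediction error | Best error of the forest, up to logarithms |
|---|---|
| $\varepsilon_0$ (optimal predictor) | $n^{-2\beta/(2\beta+d)}$ |
| $O(1)$ | $n^{-2\beta/d}$ |
| $\varepsilon_*$ (divergent) | $n^{-4\beta/(d+d_*)}$ |

Every regression forest used as a centering is bounded, so it cannot improve on the second line, however it is tuned. The next result concerns the optimality of the third line when prediction error is unrestricted.

**Theorem 4.3.** *Let $\kappa\le\kappa_0$ and $d>d_*$, and let $n$ be large.*

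*(i) For every centering and every single honest tree computed from the data, with no condition on its leaves,*

$$\sup_{P\in\mathcal P}\big(\mathbb E\|\hat\tau-\tau\|_2^2\big)^{1/2}\ge c\,n^{-4\beta/(d+d_*)}.$$

*(ii) Every estimator $\tilde\tau$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\|\tilde\tau-\tau\|_\infty\ge c\,n^{-4\beta/(d+4\beta+s\min(1,2\beta))}.$$

For $\beta\le1/2$ the two exponents coincide. Greedy HTERF is then minimax optimal on $\mathcal P$ in uniform norm, up to logarithms. By Theorem 4.1, a forest satisfying the leaf condition can achieve this only if its centering has polynomially divergent prediction error.

### 4.3. Interpretability

A very noisy centering might be expected to produce spurious cuts. It does not, because the minimal leaf size averages the noise out.

**Theorem 4.4.** *In the setting of Theorem 4.2, the following holds w.o.p. for each tree. Every path from the root to a leaf has at most $C$ cuts along variables outside $S$, and at least $c\log n$ cuts along each variable in $S$.*

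If $B$ grows at most polynomially, the Borel–Cantelli lemma shows that almost surely this holds for all trees and all large $n$.

## 5. Centering both the outcome and the treatment

The mechanism behind Theorem 4.1 persists when a propensity learner is added. We show this for the residual-on-residual moment used by GRF and by double machine learning. In this section the dimension $d\ge1$ and the orders $\alpha,\beta>0$ are arbitrary.

Let $\mathcal Q$ be the set of laws with $X$ uniform and $|Y|\le1$, such that $e(x)=\mathbb E[W\mid X=x]\in[1/4,3/4]$ and $m(x)=\mathbb E[Y\mid X=x]$ lie in Hölder balls of radius $M$ and orders $\alpha$ and $\beta$. The target is $\vartheta=\mathbb E\operatorname{Cov}(W,Y\mid X)$.

On a training set of at most $n$ units, $\hat e$ is computed from the pairs $(X_i,W_i)$ and $\hat m$ from the pairs $(X_i,Y_i)$, with independent randomizations. They may use the same units or different ones. The estimate $\hat\vartheta$ is the mean of $(W-\hat e(X))(Y-\hat m(X))$ over held-out units.

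**Theorem 5.1.** *Let $\alpha_0=\min(\alpha,\beta)$ and $n^{-\alpha_0/(2\alpha_0+d)}\le\varepsilon\le1/\log n$. Suppose that $\mathbb E\|\hat e-e\|_2^2\le\varepsilon^2$ and $\mathbb E\|\hat m-m\|_2^2\le\varepsilon^2$ throughout $\mathcal Q$. Then, for large $n$,*

$$\sup_{P\in\mathcal Q}\mathbb E|\hat\vartheta-\vartheta|\ge c\,(n\varepsilon^2)^{-(\alpha+\beta)/d}.$$

If both learners predict at the minimax rate, the bound is $n^{-(\alpha+\beta)/(2\alpha_0+d)}$. Their worst-case mean absolute error can then be $O(n^{-1/2})$ only if $\max(\alpha,\beta)\ge d/2$. Other estimators reach this rate as soon as $\alpha+\beta>d/2$ (Robins et al., 2008). Between these thresholds, every pair of separately trained learners must give up prediction accuracy in order to reach the parametric rate.

## 6. Discussion

Under Assumption 4.1, predicting the baseline and centering a causal forest are conflicting goals. Theorems 4.1 and 4.2 measure the conflict up to logarithms. With a suitable centering, the greedy HTERF criterion reaches rates usually associated with higher-order estimators, while splitting almost only on effect modifiers.

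The results are asymptotic and worst-case, and the tuning in Theorem 4.2 uses $\beta$ and $s$. They require the centering to be fitted on separate observations. Three further cases remain open: an upper bound for $\beta>1$, forests with very small leaves, and the gap between Theorems 4.2 and 4.3(ii) for forests when $\beta>1/2$.

## A. Proofs of the lower bounds

Put $\gamma=2^{-d}/(32d)$, $\kappa_0=\gamma/(16d)$, $S=\{1,\dots,s\}$ and

$$\tau_0(x)=\tfrac14+\tfrac\gamma s\sum_{j\in S}x_j.$$

In all the models of this appendix, $X$ is uniform and $Y\in\{-1,1\}$. Priors with shared random signs go back to Robins et al. (2009).

**Lemma A.1.** *Let $\mathbb P(W=1\mid X)=(1+\xi(X))/2$. Suppose that $\xi$ and $\mu_0$ are $\beta$-Hölder with constants 1 and 2. Suppose that $\tau$ is a 1-Lipschitz function of $x_S$, with slope at least $\gamma/(2s)$ along each $j\in S$. If $\|\xi\|_\infty$ is small enough and $\kappa\le\kappa_0$, the law belongs to $\mathcal P$.*

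*Proof.* The arm densities are proportional to $1\pm\xi$, which gives items 1 to 3. Cut the longest $S$-side of $A$ at its midpoint. The Lebesgue averages of $\tau$ on the children differ by at least $\gamma h_S/(4s)$. Each is within $C\|\xi\|_\infty h_S$ of the corresponding value of $T$. This gives item 4. □

Let $1/h$ be an integer, and divide $[0,1]^d$ into cubes $Q$ of side $h$. For signs $\theta=(\theta_Q)$, put

$$u(x)=u_\theta(x)=\theta_Q\prod_{j=1}^d\sin(2\pi x_j/h)\quad(x\in Q),\qquad a=\frac{h^\beta}{8d}.$$

Then $\|u\|_2^2=2^{-d}$, and $au$ is $\beta$-Hölder with constant 1. Let $P_\theta$ be the law with $\xi=\mu_0=au$ and $\tau=\tau_0$. It belongs to $\mathcal P$ for small $h$, with $p_1=1+au$ and $p_0=1-au$. Expectations below include a uniform prior on $\theta$.

**Lemma A.2.** *Every function $V$ computed from the data satisfies*

$$|\mathbb E\langle V,u\rangle|\le Ca\,(nh^d)^{1/2}\big(\mathbb E\|V\|_2^2\big)^{1/2}.$$

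*Proof.* Condition on the covariates. The labels $(W_i,Y_i)$ in different cubes are independent, and those in $Q$ depend only on $\theta_Q$. Let $f_\pm$ be their probability mass functions for $\theta_Q=\pm1$, let $N_Q$ be their number, and let $\bar\theta_Q$ be the posterior mean of $\theta_Q$. Then

$$\mathbb E[\bar\theta_Q^2\mid X_1,\dots,X_n]=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le CN_Qa^2.\tag{A.1}$$

The last step uses subadditivity of the squared Hellinger distance. Hence $\mathbb E\|u_{\bar\theta}\|_2^2\le Cnh^da^2$. Since $\mathbb E\langle V,u_\theta\rangle=\mathbb E\langle V,u_{\bar\theta}\rangle$, the Cauchy–Schwarz inequality concludes. □

Write $\bar f_A$ and $\operatorname{Cov}_A$ for averages and covariances under the uniform law on $A$. With $\hat\mu$ held fixed, put $R=\mu_0-\hat\mu$ and

$$\Gamma(A)=\mathbb E[Y-\hat\mu(X)\mid X\in A,W=1]-\mathbb E[Y-\hat\mu(X)\mid X\in A,W=0].$$

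**Lemma A.3.** *Under $P_\theta$, every box satisfies $|\bar u_A|\le h^d/|A|$ and*

$$\left|\Gamma(A)-\bar\tau_A-\frac{2a\operatorname{Cov}_A(R,u)}{1-a^2\bar u_A^2}\right|\le2^{-d-1}a^2.$$

*Proof.* The integral of $u$ over $A\cap Q$ factorizes, and it vanishes unless $Q$ contains a vertex of $A$ in its interior. There are at most $2^d$ such cubes, each contributing at most $(h/\pi)^d$. This proves the first bound.

For any $f$, the mean of $f$ on $A$ under the density $1\pm au$ is

$$\bar f_A\pm\frac{a\operatorname{Cov}_A(f,u)}{1\pm a\bar u_A}.$$

The expression inside the absolute value therefore equals $a\operatorname{Cov}_A(\tau_0,u)/(1+a\bar u_A)$. Along any coordinate line, $u$ has a primitive bounded by $h/\pi$. Integration by parts gives $|\operatorname{Cov}_A(x_j,u)|\le h$. The expression is thus at most $2\gamma ah\le2^{-d-1}a^2$ in absolute value. □

**Proof of Theorem 4.1.** Choose $h$ between $c_1(n\varepsilon^2)^{-1/d}/2$ and $c_1(n\varepsilon^2)^{-1/d}$, with $c_1\le1$ small. Since $\varepsilon\ge\varepsilon_0$, we have $a\le\varepsilon$, so $\mathbb E\|\hat\mu\|_2^2\le4\varepsilon^2$. Lemma A.2 gives

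$$\mathbb E\langle R,u\rangle\ge2^{-d}a-Ca\varepsilon(nh^d)^{1/2}\ge\tfrac34\,2^{-d}a.\tag{A.2}$$

Let $v=C_0n^{-d/(2\beta+d)}$, and consider a partition whose leaves have volume at least $v$. On each leaf,

$$\left|\frac{|A|\operatorname{Cov}_A(R,u)}{1-a^2\bar u_A^2}-\int_ARu\right|\le C|\bar u_A|\int_A|R|.$$

Summing Lemma A.3 over the leaves yields

$$\sum_A|A|\big(\Gamma(A)-\bar\tau_A\big)\ge2a\langle R,u\rangle-Ca\frac{h^d}v\|R\|_1-2^{-d-1}a^2.\tag{A.3}$$

The quantity $\varepsilon(n\varepsilon^2)^{-(d-\beta)/d}$ decreases in $\varepsilon$ and equals $n^{-d/(2\beta+d)}$ at $\varepsilon_0$. Hence $\varepsilon h^d/v\le Ca/C_0$. By (A.2), the right side of (A.3) has expectation at least $2^{-d-1}a^2$ when $C_0$ is large.

By honesty, the left side of (A.3) is the conditional expectation of the integrated signed error of the tree, apart from empty arms. An arm of a leaf is empty in $\mathcal I_2$ with probability at most $e^{-cnv}$. For any partition, the conditional expected $L^1$ norm of the tree is at most $C(1+\|\hat\mu\|_1)$. By Cauchy–Schwarz, empty arms and partitions with a small leaf therefore change the expectation by at most $C(1+\varepsilon)n^{-2}$. This is $o(a^2)$, because $a^2\ge c/n$.

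Averaging over trees gives $\mathbb E\int(\hat\tau-\tau)\ge ca^2\ge c(n\varepsilon^2)^{-2\beta/d}$.

For the oracle term, put

$$\psi_b(x)=\Big(1-\max_{j\in S}|x_j-\tfrac12|/b\Big)_+.$$

Take $\xi=\mu_0=0$ and compare $\tau_0$ with $\tau_0+cb\psi_b$, where $b=n^{-1/(s+2)}$. Both laws belong to $\mathcal P$ for small $c$, and the samples have squared Hellinger distance at most $Cc^2$. Le Cam's two-point bound gives an error of order $b$ at the centre. For the $L^1$ norm, place order $b^{-s}$ disjoint translates of this bump with independent coefficients in $\{0,1\}$. Assouad's lemma (Tsybakov, 2009, Chapter 2), which sums the two-point bounds over the bumps, gives $L^1$ risk at least $cb$. □

**Proof of Theorem 4.3(i).** Put $\delta=n^{-4\beta/(d+d_*)}$, and choose $h^{2\beta}$ of order $\delta$. Then $a^2$ is of order $\delta$, and $n^2h^d\delta^{s+2}$ is of order 1. Suppose that $\mathbb E\|\hat\tau-\tau\|_2^2\le\zeta^2\delta^2$ under the prior. We show that $\zeta\ge c$.

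Condition on $\theta$, $\hat\mu$ and the partition. A leaf with $n|A|<1$ is empty with probability at least $c$, so its local mean squared error is at least $c$, since $\tau_0\ge1/4$.

If $n|A|\ge1$, then with probability at least $c$ both arms are nonempty and there are at most $Cn|A|$ treated units. Given such counts, the estimate has mean $\Gamma(A)$. Since $\operatorname{Var}(Y\mid X,W)\ge3/4$ and the regression functions are bounded, a treated residual has variance at least $c(1+\operatorname{Var}_A\hat\mu)$. The local mean squared error is therefore at least

$$c\Big\{\big(\Gamma(A)-\bar\tau_A\big)^2+h_S(A)^2+\frac{1+\operatorname{Var}_A\hat\mu}{n|A|}\Big\}.\tag{A.4}$$

Call a leaf good if $h_S(A)\le\delta$ and $n|A|\ge\delta^{-2}$. The other leaves have expected total volume at most $C\zeta^2$. On good leaves, $|A|\le\delta^s$ and $|\bar u_A|\le nh^d\delta^2\le C/(n\delta^s)=o(1)$.

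Let $V$ equal $\hat\mu$ minus its leaf average on good leaves, and zero elsewhere. By (A.4), $\mathbb E\|V\|_2^2\le C\zeta^2n\delta^{s+2}$. Lemma A.2 then gives $|\mathbb E\langle V,u\rangle|\le C\zeta a$. Consequently,

$$\mathbb E\sum_{A\text{ good}}|A|\operatorname{Cov}_A(R,u)=a\,\mathbb E\sum_{A\text{ good}}|A|\operatorname{Var}_Au-\mathbb E\langle V,u\rangle\ge a\big(2^{-d}-C\zeta^2-C\zeta-o(1)\big).$$

By Lemma A.3 and (A.4), $2a$ times the left side is at most $C\zeta\delta+2^{-d-1}a^2$. The two bounds are incompatible for small $\zeta$. □

**Proof of Theorem 4.3(ii).** We localize as in Kennedy et al. (2024), and count clusters of design points in the manner of Shen et al. (2020). Take

$$h=n^{-2/(d+4\beta+s\min(1,2\beta))},\qquad b=h^{\min(1,2\beta)},\qquad a=c_1h^\beta.$$

Then $n^2b^sh^{d+4\beta}=1$, and $nh^d\to0$ because $d>d_*$.

Let $\chi(y)=\prod_j\cos(\pi y_j/2)\mathbf 1\{|y_j|\le1\}$, so that $\sum_{z\in\mathbb Z^d}\chi(y-z)^2=1$. With independent uniform signs $\theta_z$, and for $\sigma=\pm1$, put

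$$\xi(x)=a\psi_b(x)\sum_z\theta_z\chi(x/h-z),\qquad \tau_\sigma=\tau_0-2\sigma a^2\psi_b^2.$$

Let $W'=2W-1$ have conditional mean $\sigma\xi(X)$. Given $(X,W)$, let $Y$ have mean $\xi(X)+W'\tau_\sigma(X)/2$. For small $c_1$, Lemma A.1 puts all these laws in $\mathcal P$, because $b\ge h$ and $a^2/b\le c_1^2$.

Given $X$, a label $(W',Y)$ has probability

$$\tfrac14(1+\sigma W'\xi)\big(1+Y\xi+YW'\tau_\sigma/2\big).\tag{A.5}$$

As $\mathbb E_\theta\xi=0$ and $\mathbb E_\theta\xi^2=a^2\psi_b^2$, its average over $\theta$ is $(1+YW'\tau_0/2)/4$ for both values of $\sigma$.

Condition on the covariates. Join two points of $\{\psi_b>0\}$ when their distance is at most $2h$. Under either mixture, different connected components have independent labels. Singletons and points with $\psi_b=0$ have the same law for both $\sigma$.

For a component of size $q\ge2$, expand the product of the factors (A.5). Terms linear in $\xi$ have mean zero, and all other terms that depend on $\sigma$ are $O(a^2)$. Every label pattern has probability at least $c^q$. The squared Hellinger distance for the component is thus at most $C^qa^4$.

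Counting spanning trees, the expected number of components of size $q$ is at most

$$\binom nq q^{q-2}(2b)^s(4h)^{d(q-1)}\le nb^sC^q(nh^d)^{q-1}.$$

The two mixtures therefore have squared Hellinger distance at most $Cn^2b^sh^da^4\le Cc_1^4$. Their effects differ by $4a^2$ at the centre of the cube. Le Cam's bound concludes. □

**Proof of Theorem 5.1.** We use the theorem of Witsenhausen (1975): if the pairs $(\theta_Q,Z_Q)$ are independent and each has maximal correlation at most $\varrho$, then $\operatorname{Var}(\mathbb E[f(Z)\mid\theta])\le\varrho^2\operatorname{Var}f(Z)$ for every square-integrable $f$. For a uniform sign $\theta_Q$, the squared maximal correlation is $\mathbb E\bar\theta_Q^2$, which is bounded as in (A.1).

Choose $h$ as in the proof of Theorem 4.1. Build $u_\theta$ from a fixed nonzero smooth bump supported inside the unit cube, in place of the product of sines. Put $a=ch^\alpha$ and $a'=ch^\beta$, both at most $\varepsilon$. For $\sigma=\pm1$, let

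$$e=\tfrac12+au_{\sigma\theta},\qquad m=a'u_\theta,$$

with $W$ and $Y$ independent given $X$. These laws belong to $\mathcal Q$ for small $c$, and $\vartheta=0$.

Let $\Omega$ be the event that every cube contains at most $2nh^d$ training points. It depends only on the covariates, and $\mathbb P(\Omega)\to1$ since $nh^d\ge c(\log n)^2$.

Given the training covariates, let $\bar e(\sigma\theta)$ and $\bar m(\theta)$ be the conditional means of $\hat e-1/2$ and $\hat m$. Let $\bar e_o$ and $\bar m_o$ be their odd parts as functions of the sign vector. Witsenhausen's theorem, applied at each $x$, gives

$$\mathbb E\,\mathbf 1_\Omega\|\bar e_o\|_2^2\le Cnh^da^2\varepsilon^2\le(a\|u\|_2/4)^2$$

when $c_1$ is small. The same holds for $\bar m_o$ with $a'$.

Given the training data, $\hat\vartheta$ has mean $\langle\hat e-e,\hat m-m\rangle$. The two learners are independent given the covariates and the signs. Writing $b_\sigma=\mathbb E_\sigma[\mathbf 1_\Omega\hat\vartheta]$, we obtain

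$$\frac{b_+-b_-}2=\mathbb E\,\mathbf 1_\Omega\langle\bar e_o-au_\theta,\ \bar m_o-a'u_\theta\rangle\ge aa'\|u\|_2^2\Big(\mathbb P(\Omega)-\frac9{16}\Big).$$

Here the even part of $\bar m$ drops out because the first factor is odd. Hence $\mathbb E_\sigma|\hat\vartheta|\ge ch^{\alpha+\beta}$ for one value of $\sigma$. □

## B. Proofs of the upper bounds

Take $\varepsilon$ and $N$ as in Theorem 4.2, and write $\rho=\rho_n(\varepsilon)$. For large $n$ we have $N\le2J$. Put $\lambda=2^{d(N-J)_+}$. The definition of $\varepsilon_*$ gives

$$\lambda\lesssim1+\varepsilon^2,\qquad \lambda/n\lesssim\rho^{s+2}.\tag{B.1}$$

There are enough controls for the seven folds w.o.p. We may therefore treat the folds as independent Poisson samples, and the expectations $\mathbb EF$ and $\mathbb E\hat\mu_N$ refer to this version. The actual centering is always bounded by $n^C$, so exceptional events make a negligible contribution to the risks.

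Let $K_\ell$ average over dyadic boxes with sides $2^{-(\ell_j-1)_+}$. It is self-adjoint and $|H_\ell\nu|\le K_\ell|\nu|$. In particular, $H_\ell$ is a contraction on $L^1$ and on $L^\infty$.

There are at most $C(1+t)^{4d}$ terms of weight $t$. Call a term *retained* if it appears in (3.4). By (3.3), its outer index satisfies $|\ell|\le dN$. Call a box *broad* if at most $d/2$ of its sides are shorter than $1/\log n$.

**Lemma B.1.** *We have $\|\mathbb E\hat\mu_N-\mu_0\|_\infty\lesssim2^{-\beta N}$. For every broad box $A$ and $w\in\{0,1\}$,*

$$\Big|\int_A(\mathbb E\hat\mu_N-\mu_0)\,p_w\Big|\lesssim2^{-2\beta N}|A|.$$

*Proof.* On a pilot cube $Q$, put $P_Q=\int_Qp_0$. Then

$$g:=\mathbb E\hat g=(1-e^{-n_0P_Q})\frac{\int_Q\mu_0p_0}{P_Q},\qquad \omega:=\mathbb E\hat\omega_i=(1-e^{-n_0P_Q})\frac{|Q|}{P_Q},$$

and $e^{-n_0P_Q}\le e^{-(\log n)^2/M}$. Put $D=1-\omega p_0$ and $G=(1-D)(\mu_0-g)$. The measures $\nu_0,\nu_1,\nu_2$ are independent, with mean densities $G,D,D$.

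The functions $\mu_0-g$, $D$ and $G$ are $O(2^{-\beta J})$, and are uniformly $\beta$-Hölder inside each pilot cube. Applying the Haar difference in a coordinate where $\ell$ is largest gives

$$\|H_\ell G\|_\infty+\|H_\ell D\|_\infty\le C2^{-\beta\max(\|\ell\|_\infty,J)},\qquad \|H_\ell g\|_\infty\le C2^{-\beta\|\ell\|_\infty}.$$

Every term therefore satisfies

$$\mathbb EF=H_\ell f\quad\text{with}\quad\|f\|_\infty\le C2^{-\beta(\operatorname{wt}(F)-\operatorname{med}\ell)}.\tag{B.2}$$

All these series converge absolutely, and products with $\|\ell\|_\infty>\max_iL_i$ vanish. Summing over all terms, retained or not,

$$\sum_F\mathbb EF=g+G(1+D+D^2)=\mu_0-(\mu_0-g)D^3.$$

The last product is $O(2^{-4\beta J})=O(2^{-2\beta N})$. Since $\operatorname{med}\ell\le\operatorname{wt}(F)/2$, summing (B.2) over weights above $2N$ proves the first claim.

If $A$ is broad, some coordinate $j$ has both $\ell_j\ge\operatorname{med}\ell$ and $h_j(A)\ge1/\log n$. Apply the Haar difference in that coordinate to $p_w\mathbf 1_A$. Use Hölder continuity on the dyadic intervals inside $A$, and boundedness on the at most two intervals that meet its endpoints. This gives

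$$\|H_\ell(p_w\mathbf 1_A)\|_1\le C\Big(2^{-\beta\ell_j}+\frac{2^{-\ell_j}}{h_j(A)}\Big)|A|\lesssim2^{-\beta\operatorname{med}\ell}|A|.$$

By (B.2) and self-adjointness, $|\int_A\mathbb EF\,p_w|\lesssim2^{-\beta\operatorname{wt}(F)}|A|$. Summing over weights above $2N$ proves the second claim. □

**Lemma B.2.** *Let $F$ be a retained term. Let $q$ be a deterministic function with $\|q\|_\infty\le M$ and $\|q\|_1\le Mv$, where $v\ge\lambda/n$. Then w.o.p.*

$$\|F\|_\infty\lesssim\lambda,\qquad \int|Fq|\lesssim v,\qquad |\langle F-\mathbb EF,q\rangle|\lesssim\sqrt{\lambda v/n}.$$

*Proof.* A pilot term is bounded by 1. The values of $\hat g$ on different cubes are independent, and $\sum_Q(\int_Q|H_\ell q|)^2\lesssim v/n$. Hoeffding's inequality gives the third bound. Now let $F$ be a product term.

*Step 1: the supremum.* Put $\Lambda(\ell)=2^{(|\ell|-dJ)_+}$. The pilots are bounded by $C(\log n)^2$, and a fold has $\lesssim1+n|A|$ points in a given box $A$ w.o.p. By a union bound,

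$$\big\|K_{\ell'}|\nu_i|\big\|_\infty\lesssim\Lambda(\ell')\quad\text{whenever }\|\ell'\|_\infty\le4J.\tag{B.3}$$

Relabel the factors so that $L_0$ is the largest of the $L_i$. We claim that

$$\Lambda(\ell)\prod_{i=1}^r\Lambda(\ell^i)\le\lambda.\tag{B.4}$$

Put $\Sigma=L_1+\dots+L_r$. By (3.3), $|\ell|/d\le N-\Sigma/2$. It suffices to show that

$$\Sigma-rJ+(|\ell|/d-J)_+\le(N-J)_+.$$

This is immediate for $r=0$. Let $r\in\{1,2\}$.

- If $|\ell|/d\le J$, use $\Sigma\le2Nr/(r+1)$ and $N\le2J$ to get $\Sigma-rJ\le N-J$.
- If $|\ell|/d>J$, then $\Sigma<2(N-J)\le2J$. The left side is at most $N-J+\Sigma/2-rJ\le N-J$.

This proves (B.4). Since $K_\ell K_{\ell^0}=K_{\ell\wedge\ell^0}$, the bounds (B.3) and (B.4) give

$$|F|\le K_{\ell\wedge\ell^0}|\nu_0|\cdot\prod_{i\ge1}\big\|K_{\ell^i}|\nu_i|\big\|_\infty\lesssim\lambda.$$

*Step 2: one factor.* Let $f_i$ be the mean density of $\nu_i$. Let $\psi$ be independent of $\nu_i$, with $\|\psi\|_\infty\lesssim\lambda$ and $\|\psi\|_1\lesssim v$. Then w.o.p.

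$$\int|\psi|\,d|\nu_i|\lesssim v,\qquad \Big|\int\psi\,d\nu_i-\int\psi f_i\Big|\lesssim\sqrt{\lambda v/n}.\tag{B.5}$$

Indeed, given the pilots, the Poisson sums have jumps $\lesssim\lambda/n$ and variance $\lesssim\lambda v/n$. Bernstein's inequality applies, and $\lambda/n\le\sqrt{\lambda v/n}\le v$. The conditional mean of $\int\psi\,d\nu_i$ is a sum over pilot cubes of independent variables of size $\lesssim\int_Q|\psi|$. The squares of these sizes sum to $\lesssim\lambda v/n$, so Hoeffding's inequality completes (B.5).

*Step 3: all factors.* For $0\le t\le r$, define

$$\psi_t=K_{\ell^t}\Big(K_\ell|q|\cdot\prod_{i>t}K_{\ell^i}|\nu_i|\Big).$$

This function is independent of $\nu_t$, and $\|\psi_t\|_\infty\lesssim\lambda$ by (B.3) and (B.4). Moreover $\|\psi_r\|_1=\|q\|_1$ and $\|\psi_t\|_1=\int\psi_{t+1}\,d|\nu_{t+1}|$. Downward induction with (B.5) gives $\|\psi_t\|_1\lesssim v$ for every $t$. Hence $\int|Fq|\le\int\psi_0\,d|\nu_0|\lesssim v$.

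Finally, in $\langle F,q\rangle$ replace $\nu_0,\dots,\nu_r$ by their bounded mean densities, in this order. The $t$-th replacement changes the value by $\int\psi\,(d\nu_t-f_t\,dx)$, where $\psi$ is independent of $\nu_t$ and $|\psi|\le C\psi_t$. Apply (B.5) to each change. □

**Proposition B.3.** *We have $\operatorname{Pred}(\hat\mu_N)\lesssim\varepsilon$. For either subsample $\mathcal I$ of a tree, w.o.p. and simultaneously for all broad boxes with $|A|\ge\rho^s$,*

$$|\hat T_{\mathcal I}(A)-T(A)|\lesssim\rho.$$

*Proof.* There are $\lesssim1$ retained terms. If $N\ge J$, Lemma B.2 gives $\|\hat\mu_N\|_2^2\le\|\hat\mu_N\|_\infty\|\hat\mu_N\|_1\lesssim\lambda$. In this case $1\le\lambda\lesssim\varepsilon^2$, which proves the first claim.

If $N<J$, then $\lambda=1$. A retained term is constant on dyadic boxes of volume $2^{-|\ell|}\ge2^{-dN}$. Taking their indicators as $q$ gives $\|F-\mathbb EF\|_\infty\lesssim(2^{dN}/n)^{1/2}\le C\varepsilon$. The first claim follows from Lemma B.1, since $2^{-\beta N}\le\varepsilon$.

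Fix a broad box with $|A|\ge\rho^s$. By (B.1), $\lambda/(n|A|)\lesssim\rho^2$. Lemmas B.1 and B.2 give, w.o.p.,

$$\Big|\int_A(\hat\mu_N-\mu_0)p_w\Big|\lesssim\rho|A|,\qquad \int_A\hat\mu_N^2\lesssim\lambda|A|.$$

The population mean of the residual in arm $w$ of $A$ is therefore within $\lesssim\rho$ of $wT(A)$.

Condition on $\hat\mu_N$. The variables $(Y_i-\hat\mu_N(X_i))\mathbf 1\{X_i\in A,W_i=w\}$, $i\in\mathcal I$, are independent, of size $\lesssim\lambda$ and of variance $\lesssim\lambda|A|$. Apply Bernstein's inequality to their sum and to the arm count. The empirical arm mean differs from the population one by

$$\lesssim\sqrt{\lambda/(n|A|)}+\lambda/(n|A|)\lesssim\rho.$$

A union bound extends this to all such boxes with endpoints on the grid of mesh $n^{-3}$. Any other box can be enlarged to a grid box, the difference lying in $2d$ grid slabs. Every slab contains at most $\log n$ observations w.o.p. The enlargement thus changes both $\hat T_{\mathcal I}$ and $T$ by $\lesssim\lambda/(n|A|)\lesssim\rho$. □

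**Lemma B.4.** *Under items 2 and 3 of Assumption 4.1, every cut of a box $A$ along $j$ satisfies*

$$|T(A_L)-T(A_R)|\le C\big(h_j\mathbf 1\{j\in S\}+h_j^\beta h_S\big).$$

*If $\tau$ is $C^1$ and $\partial_j\tau$ never vanishes, the left side is at least $ch_j-Ch_j^\beta h_S$.*

*Proof.* Work under the treated law restricted to $A$. The conditional laws of $X_{-j}$ given different values of $X_j$ are within $Ch_j^\beta$ of each other in total variation. Fix one of them, say $\pi$. The oscillation of $\tau$ on $A$ is at most $Mh_S$, so

$$\mathbb E[\tau(X)\mid X_j=z]=\int\tau(z,y)\,\pi(dy)+O(h_j^\beta h_S).$$

The integral is constant in $z$ if $j\notin S$, and $M$-Lipschitz otherwise. Under the additional assumption it is monotone, with slope bounded away from zero. Average over the two children, on which the density of $X_j$ is comparable to the uniform one. □

This also proves Remark 4.1. When $h_S$ is small, the midpoint cut of the longest $S$-side gives item 4. The remaining boxes, degenerate ones included, form a compact set. On this set $\max\Delta^\star$ is continuous, and it is positive by the ♠ condition.

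**Proof of Theorems 4.2 and 4.4.** Fix a tree. Choose $C_1\ge1$ so that the error in Proposition B.3 is $o(\delta)$.

Bernstein's inequality and the same grid argument show that, w.o.p., each arm count in each box lies between $cn|A|-(\log n)^3$ and $Cn|A|+(\log n)^3$. We work on these events. They have three consequences:

- the children of an admissible cut have volume at least $c\delta^s$;
- a cut is admissible if both children have volume at least $C\delta^s$;
- for admissible cuts, the factor $N(A_L)N(A_R)/N(A)^2$ is comparable to $t(1-t)$.

Call a node *regular* if $h_j\ge c_0$ for $j\notin S$ and $h_j\ge c_0h_S$ for $j\in S$. The constant $c_0$ is fixed below. The root is regular.

Let $A$ be regular with $h_S\ge C_2\delta$, so that $|A|\ge c_0^dC_2^s\delta^s$. Since $|T(A_L)-T(A_R)|\le Mh_S$, the cut supplied by item 4 of Assumption 4.1 has $t(1-t)\ge\kappa^2/M^2$. It is therefore admissible if $C_2$ is large in terms of $c_0$, and $A$ is split.

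Every admissible child of $A$ has at most $s+1\le d/2$ short sides, so Proposition B.3 applies to it. Comparing the selected cut with the cut of item 4, we find that the selected cut satisfies

$$\sqrt{t(1-t)}\,|T(A_L)-T(A_R)|\ge c\,h_S.$$

It follows that $\min(t,1-t)\ge c_2$. By Lemma B.4, its coordinate $j$ satisfies $h_j\ge c_3$ if $j\notin S$, and $h_j\ge c_3h_S$ if $j\in S$. The constants $c_2,c_3\in(0,1)$ do not depend on $c_0$ or $C_2$. With $c_0=c_2c_3$, both children are regular.

Every path therefore reaches a first node $A^*$ with $h_S(A^*)<C_2\delta$, and this node is regular. A leaf $A\subset A^*$ has volume at least $c\delta^s$, while its $S$-sides are at most $C_2\delta$. Its other sides are thus bounded below by a constant, so it is broad. For every $x\in A$,

$$|\hat T_{\mathcal I_2}(A)-\tau(x)|\le o(\delta)+MC_2\delta.$$

Each tree thus has uniform error at most $C\delta$ w.o.p., and hence in root mean square. Minkowski's inequality gives the same bound for the forest. With Proposition B.3, this proves Theorem 4.2.

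Above $A^*$, a cut multiplies its side by a factor in $[c_2,1-c_2]$. Sides outside $S$ remain at least $c_0$, so they are cut a bounded number of times. Each side in $S$ decreases from 1 to at most $C_2\delta\le n^{-c}$, which takes at least $c\log n$ cuts. Below $A^*$, each cut removes volume at least $c\delta^s$ from a total of at most $(C_2\delta)^s$, so there are boundedly many further cuts. This proves Theorem 4.4. □

## References

Athey, S., Tibshirani, J., Wager, S., 2019. Generalized random forests. The Annals of Statistics 47, 1148–1178.

Balakrishnan, S., Kennedy, E.H., Wasserman, L., 2023. The fundamental limits of structure-agnostic functional estimation. arXiv preprint.

Bénard, C., Josse, J., 2023. Variable importance for causal forests: breaking down the heterogeneity of treatment effects. arXiv:2308.03369.

Bickel, P.J., Ritov, Y., 2003. Nonparametric estimators which can be "plugged-in". The Annals of Statistics 31, 1033–1053.

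Cattaneo, M.D., Klusowski, J.M., Yu, R., 2025. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. The Econometrics Journal 21, C1–C68.

Chi, C.M., Vossler, P., Fan, Y., Lv, J., 2022. Asymptotic properties of high-dimensional random forests. The Annals of Statistics 50, 3415–3438.

Dandl, S., Hothorn, T., Seibold, H., Sverdrup, E., Wager, S., Zeileis, A., 2024. What makes forest-based heterogeneous treatment effect estimators work? arXiv:2206.10323.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. The Annals of Statistics 51, 1510–1533.

Elie-Dit-Cosaque, K., Maume-Deschamps, V., 2022. Random forest estimation of conditional distribution functions and conditional quantiles. Electronic Journal of Statistics 16, 6553–6583.

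Ihlo, N.A., Behr, M., 2026. Splitting the difference: interpretable causal forests for treatment effect heterogeneity and bias. arXiv:2609.16971.

Jocteur, B.A., Maume-Deschamps, V., Ribereau, P., 2024. Heterogeneous treatment effect based random forest: HTERF. Computational Statistics & Data Analysis 196.

Kennedy, E.H., 2023. Towards optimal doubly robust estimation of heterogeneous causal effects. Electronic Journal of Statistics 17, 3008–3049.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. The Annals of Statistics 52, 793–816.

Künzel, S.R., Sekhon, J.S., Bickel, P.J., Yu, B., 2019. Metalearners for estimating heterogeneous treatment effects using machine learning. Proceedings of the National Academy of Sciences 116, 4156–4165.

McClean, A., Balakrishnan, S., Kennedy, E.H., Wasserman, L., 2024. Double cross-fit doubly robust estimators: beyond series regression. arXiv preprint.

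McGrath, S., Mukherjee, R., 2022. Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv preprint.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics 3, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A., 2017. Minimax estimation of a functional on a structured high-dimensional model. The Annals of Statistics 45, 1951–1987.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. The Annals of Statistics 48, 3589–3618.

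Smolyak, S.A., 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Mathematics Doklady 4, 240–243.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Wager, S., Athey, S., 2018. Estimation and inference of heterogeneous treatment effects using random forests. Journal of the American Statistical Association 113, 1228–1242.

Witsenhausen, H.S., 1975. On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics 28, 100–113.
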